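\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite,geometry,times}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\rgen}{r_{\mathrm{gen}}}
\newcommand{\rexp}{r_{\mathrm{exp}}}

\title{On the Maximal Rank of (Symmetric) Tensors\\ via Lazy Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank of a tensor is the least number of rank-one terms that add up to it. Much is known about the rank of a generic tensor, and far less about the largest possible rank. For $n\times n\times n$ tensors, the classical bounds on the maximal rank are about $n^2/3$ and $n^2/2$. For higher orders, and for the Waring rank of polynomials, the bounds differ by a factor of two.
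We close these gaps asymptotically, using the Gram matrix argument that explains why gradient descent (GD) fits two-layer Kolmogorov--Arnold networks.
For each fixed order $d\ge3$, we prove that the maximal rank of real or complex $n\times\cdots\times n$ tensors is $n^{d-1}/d+O(n^{d-2})$, and that GD converges linearly to a decomposition of this length for every tensor.
We then show that the ratio of the maximal rank to the generic rank tends to one in all formats for which the product of the dimensions, excluding the two largest, tends to infinity.
Finally, we prove that the maximal Waring rank of forms of degree $d$ in $n$ variables is $n^{d-1}/d!+O(n^{d-2})$, and that its ratio to the generic Waring rank tends to one as $n\to\infty$, uniformly in the degree.
\end{abstract}

\section{Introduction}
Let $\F$ be $\R$ or $\C$. Every tensor $\bY\in\F^{n_1}\otimes\cdots\otimes\F^{n_d}$ admits a decomposition
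\begin{equation}
\label{eq_cp}
    \bY=\sum_{q=1}^{m}\ba_{q,1}\otimes\cdots\otimes\ba_{q,d},\qquad \ba_{q,p}\in\F^{n_p},
\end{equation}
and the least possible $m$ is its rank. For $d=3$, this is the number of multiplications needed by a bilinear algorithm for the associated bilinear map. Almost all complex tensors of a given format have the same rank, the \emph{generic rank} $\rgen$. Special tensors can have a larger rank, and the largest value is the \emph{maximal rank} $\rmax$. For example, the format $2\times n\times n$ has $\rgen=n$ and $\rmax=\lfloor 3n/2\rfloor$~\cite{jaja}.

The generic rank usually agrees with a count of parameters. Following Strassen~\cite{strassen}, Lickteig~\cite{lickteig} proved that it equals $\lceil n^3/(3n-2)\rceil$ in the format $n\times n\times n$ for $n\neq3$. Catalisano et al.~\cite{cgg} and Abo et al.~\cite{aop} treated many formats of higher order. Alexander and Hirschowitz~\cite{ah} determined the generic rank of symmetric tensors, and Blomenhofer and Casarotti~\cite{bc} gave a bound that applies in any irreducible representation.

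The maximal rank has proved harder to estimate. In the format $n\times n\times n$, Howell~\cite{howell} obtained the upper bound $\lceil 3n^2/4\rceil$, which Atkinson and Stephens~\cite{as} lowered to $n^2/2+O(n)$ in 1979; see Sumi et al.~\cite{sms} for the real case. Blekherman and Teitler~\cite{bt} proved that $\rmax\le2\rgen$ in every format, over both fields and also for symmetric tensors. Buczy\'nski et al.~\cite{bhmt} improved the complex bound by an additive constant. Further bounds for symmetric tensors appear in~\cite{jelisiejew,deparis} and in the survey~\cite{survey}. To the best of our knowledge, the leading constants $1/2$ for $d=3$, and twice the generic one for $d\ge4$ or for symmetric tensors, have not been improved. This leaves a basic question: \textit{In a large format, can the rank of some tensor exceed the generic rank by a constant factor?}

We approach the question through the optimization of neural networks. Gao and Tan~\cite{gaotan} showed that GD fits arbitrary labels with a wide two-layer Kolmogorov--Arnold network (KAN)~\cite{kan}. Their argument, in the neural tangent kernel tradition~\cite{jacot,du}, has two steps. The Gram matrix of the Jacobian is positive definite at initialization, and training is ``lazy'': the parameters move too little to destroy this property. The decomposition in \Cref{eq_cp} is essentially a two-layer KAN on a finite grid. What makes the argument useful here is that its first step does not involve the labels, so special tensors are as easy to fit as generic ones. Wang et al.~\cite{wang} observed that lazy training needs $\Omega(n^{d-1})$ terms even for targets of low rank. We find that, for the worst targets, it attains the optimal number of terms to leading order.

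The obstacle is the initial output, which has to be cancelled. The usual remedy is to pair every unit with its negative~\cite{chizat}. This doubles the width, and in our setting it gives exactly the bound of~\cite{bt}. Our main construction is an initialization of nearly generic width whose output vanishes on almost all entries, and whose Gram matrix on those entries is positive definite. It leads to a negative answer to the question, over both $\R$ and $\C$:

\noindent (i) For fixed $d\ge3$, the maximal rank in $(\F^n)^{\otimes d}$ is $n^{d-1}/d+O(n^{d-2})$. In particular, it is $n^2/3+O(n)$ for $d=3$. GD converges linearly to a decomposition of this length for every tensor.

\noindent (ii) For arbitrary formats $n_1\le\cdots\le n_d$, with $d$ allowed to vary, $\rmax/\rgen\to1$ as $n_1\cdots n_{d-2}\to\infty$.

\noindent (iii) For fixed $d\ge3$, the maximal Waring rank of forms of degree $d$ in $n$ variables is $n^{d-1}/d!+O(n^{d-2})$. Moreover, $\rmax/\rgen\to1$ as $n\to\infty$, uniformly in $d$.

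\section{Preliminaries}
\label{sec_preliminaries}
This section fixes notation, describes tensor decompositions as networks, and sets up the training problem.

\subsection{Notation}
Vectors, matrices and tensors are written in bold. We write $[n]=\{1,\ldots,n\}$, and $\be_i$ is a standard basis vector. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for linear maps. The adjoint of $\bJ$ is $\bJ^*$. Constants in $O_d(\cdot)$ depend only on $d$. A property holds for \emph{generic} parameters if it holds on a dense Zariski open set. The maximal rank $\rmax$ is taken over $\F$, and every result holds for both choices of $\F$. The generic rank $\rgen$ is always taken over $\C$.

\subsection{Tensor Decompositions as Networks}
Let $d\ge3$, $2\le n_1\le\cdots\le n_d$, and $W=\F^{n_1}\otimes\cdots\otimes\F^{n_d}$. We denote the right-hand side of \Cref{eq_cp} by $f(\bth)$, where $\bth$ collects the vectors $\ba_{q,p}$, and we call its summands \emph{units}. If these vectors have positive coordinates, with logarithms $\phi_{p,q}(i)$, then
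\begin{equation*}
    f(\bth)_{i_1,\ldots,i_d}=\sum_{q=1}^m\exp\Big(\sum_{p=1}^d\phi_{p,q}(i_p)\Big).
\end{equation*}
This is a KAN of width $m$ with exponential outer functions. We work with the polynomial parametrization, which also permits zero and negative coordinates.

Put
\begin{equation*}
    N=\dim W,\qquad \kappa=1+\sum_{p=1}^d(n_p-1),\qquad \rexp=\frac N\kappa .
\end{equation*}
The tensors of rank at most one form a variety of dimension $\kappa$, so $\rexp\le\rgen$. Real tensors are Zariski dense, so one of them has complex rank $\rgen$. Hence, over either field,
\begin{equation}
\label{eq_lower}
    \rexp\le\rgen\le\rmax .
\end{equation}
All our upper bounds are compared directly with $\rexp$. No formula for the generic rank is needed.

\subsection{Problem Formulation}
We select some entries as the training set and hold out the others. Let $\pi$ be the coordinate projection of $W$ onto the training entries. Given labels $\bm y\in\pi W$, the residual and the loss are
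\begin{equation*}
    \bs(\bth)=\pi f(\bth)-\bm y,\qquad \mathcal L(\bth)=\tfrac12\|\bs(\bth)\|^2 .
\end{equation*}
Let $\bJ(\bth)$ be the Jacobian of $\pi f$, viewed as a map into $\pi W$. The Gram matrix
\begin{equation*}
    \bG(\bth)=\bJ(\bth)\bJ(\bth)^*
\end{equation*}
is positive definite exactly when $\bJ(\bth)$ is surjective. GD with step size $\eta$ is the iteration
\begin{equation}
\label{eq_gd}
    \bth(t+1)=\bth(t)-\eta\,\bJ(t)^*\bs(t),
\end{equation}
where $\bJ(t)$, $\bG(t)$ and $\bs(t)$ are evaluated at $\bth(t)$. We are free to design both $\pi$ and $\bth(0)$. Neither will depend on the tensor being decomposed.

\section{Rank Analysis for Cubical Tensors}
\label{sec_cubical}
We first turn positive definiteness of $\bG(0)$ into a bound on the maximal rank. We then construct a suitable initialization in the format $n\times\cdots\times n$. The proofs are collected in \Cref{app_cubical}.

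\begin{lemma}
\label{lemma_lazy}
Let $f$ be any polynomial map. Suppose that the eigenvalues of $\bG(0)$ lie in $[\sigma_{\min},\sigma_{\max}]$, where $\sigma_{\min}>0$, and that $\bJ$ is $\beta$-Lipschitz on the unit ball around $\bth(0)$, where $\beta>0$. Put $R=\min\{1,\sqrt{\sigma_{\min}}/(4\beta)\}$. If
\begin{equation*}
    \|\bs(0)\|\le\frac{R\sqrt{\sigma_{\min}}}{12}\quad\text{and}\quad 0<\eta\le\frac1{2\sigma_{\max}},
\end{equation*}
then, for all $t$,
\begin{equation*}
    \|\bth(t)-\bth(0)\|\le\frac R2,\qquad \|\bs(t)\|\le\Big(1-\frac{\eta\sigma_{\min}}8\Big)^t\|\bs(0)\|,
\end{equation*}
and $\bth(t)$ converges to a point at which $\bs=0$.
\end{lemma}

This is the lazy training argument of~\cite{du,gaotan}, with the path length estimated as in~\cite{oymak}. The mere existence of a solution also follows from the submersion theorem. It matters that the parameters converge, because a loss tending to zero would bound only the border rank.

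\begin{lemma}
\label{lemma_rank}
Consider a network with $m$ units for which $\bG(0)$ is positive definite. Suppose that $\pi f(\bth(0))=\pi\bY_0$ for some $\bY_0$ of rank at most $\rho_0$, and that every element of $\ker\pi$ has rank at most $\rho_1$. Then
\begin{equation*}
    \rmax\le m+\rho_0+\rho_1 .
\end{equation*}
\end{lemma}

Training on all entries from a generic initialization gives $m=\rho_0=\rgen$ and $\rho_1=0$, which is the argument of~\cite{bt}. We will arrange that $m\le\rexp$, $\rho_0=0$ and $\rho_1=O_d(n^{d-2})$.

The construction uses one configuration of constant size. A \emph{fibre in direction $p$} of $(\R^\nu)^{\otimes d}$ is a subspace of the form
\begin{equation*}
    \bb_1\otimes\cdots\otimes\bb_{p-1}\otimes\R^\nu\otimes\bb_{p+1}\otimes\cdots\otimes\bb_d .
\end{equation*}
From now on, we set
\begin{equation*}
    \nu=d(d-1),\qquad u=\nu^{d-1}/d .
\end{equation*}

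\begin{lemma}
\label{lemma_fibres}
The space $(\R^\nu)^{\otimes d}$ is the direct sum of $du$ fibres, with exactly $u$ in each direction.
\end{lemma}

The proof splits one tensor factor, a standard device in the study of generic rank~\cite{aop}. The derivatives of a single unit span $d$ fibres, one in each direction, which is why the numbers must be balanced. However, those $d$ fibres all contain the unit itself, so their sum is never direct. Our initialization sends them to different parts of the tensor.

Let $n=k\nu$ with $k\ge d$. Identify $[n]$ with $[k]\times[\nu]$ and $\F^n$ with $\F^k\otimes\F^\nu$. The first component of an index is its \emph{colour}. An entry $(i_1,\ldots,i_d)$ is \emph{rainbow} if its $d$ colours are distinct. The rainbow entries form our training set.

We take one unit for each pair $(w,j)$, where $w=(w_1,\ldots,w_{d-1})$ is a word of $d-1$ distinct colours and $j\in[u]$. The width is therefore
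\begin{equation}
\label{eq_width}
    m=u\,k(k-1)\cdots(k-d+2)\le n^{d-1}/d .
\end{equation}
The $p$-th vector of the unit $(w,j)$ is initialized as
\begin{equation}
\label{eq_init}
    \ba_{(w,j),p}(0)=\be_{w_{p-1}}\otimes\bb^-_{w,j,p}+\be_{w_p}\otimes\bb^+_{w,j,p},
\end{equation}
where the first summand is omitted for $p=1$ and the second for $p=d$. All coordinates of the vectors $\bb^\pm_{w,j,p}\in\R^\nu$ are independent and uniform in $[K]$. Here $K=\lceil dn^d/\delta\rceil$, and $\delta\in(0,1)$ is the permitted failure probability.

\begin{lemma}
\label{lemma_gram}
The initialization in \Cref{eq_init} satisfies $\pi f(\bth(0))=0$. With probability at least $1-\delta$, all eigenvalues of $\bG(0)$ lie in $[B^{2-2\nu^d},B^2]$, where $B=\nu^dK^{d-1}$.
\end{lemma}

A unit uses only $d-1$ colours, so it vanishes on the training set. A derivative can supply the missing colour, so the Jacobian does not vanish there. The next lemma bounds the price of the held-out entries.

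\begin{lemma}
\label{lemma_heldout}
A tensor whose rainbow entries are zero has rank at most $\binom d2\nu\,n^{d-2}$. A decomposition of this length can be read off from its entries, with terms that depend linearly on the tensor.
\end{lemma}

These lemmas determine the leading term of the maximal rank.

\begin{theorem}
\label{theorem_cubical}
For every $d\ge3$, the maximal rank in $(\F^n)^{\otimes d}$ satisfies
\begin{equation*}
    \rmax=\frac{n^{d-1}}d+O_d(n^{d-2})=\rgen+O_d(n^{d-2}).
\end{equation*}
More precisely, let $n=k\nu$ with $k\ge d$, and put $r=m+\binom d2\nu n^{d-2}$, with $m$ as in \Cref{eq_width}. Then $\rmax\le r$. For $d=3$, we have $r=n^2/3+16n$.

Furthermore, there is a constant $C=C(d)$ such that, for these $n$, the following holds with probability at least $1-\delta$ over the initialization. Let $\|\bY\|\le1$ and $\varepsilon=\eta=(\delta/n)^C$, and run GD with labels $\varepsilon\pi\bY$. Then
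\begin{equation*}
    \bY(t)=\varepsilon^{-1}f(\bth(t))+(\bI-\pi)\big(\bY-\varepsilon^{-1}f(\bth(t))\big)
\end{equation*}
is an explicit sum of $r$ tensors of rank at most one, each of which converges as $t\to\infty$, and
\begin{equation*}
    \|\bY(t)-\bY\|\le\big(1-(\delta/n)^{2C}\big)^t .
\end{equation*}
\end{theorem}

\textbf{Proof Sketch}. By \Cref{lemma_gram}, the network starts with zero output on the training set and a positive definite Gram matrix. Scaling does not change the rank, so we may shrink the target until \Cref{lemma_lazy} applies. GD then fits all rainbow entries exactly in the limit. \Cref{lemma_heldout} corrects whatever values the network produces elsewhere. The matching lower bound is \Cref{eq_lower}.

For fixed $d$ and $\delta$, accuracy $\zeta$ thus costs $\mathrm{poly}(n)\log(1/\zeta)$ arithmetic operations. The theorem also applies to real typical ranks, that is, the ranks attained on nonempty open sets of real tensors. They lie between $\rgen$ and the real maximal rank, so they all fall in an interval of length $O_d(n^{d-2})$.

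We have not optimized the constants. For $d=3$, the bound improves on $n^2/2$ only when $n$ is about $100$ or more. The exponent $C$ is large, and we make no claim that the algorithm is practical.

\section{Rank Analysis for Arbitrary Formats}
\label{sec_formats}
The colouring in \Cref{sec_cubical} needs large dimensions, and it says nothing about formats such as $2\times\cdots\times2$. For general formats, we train on all entries and make the initial output cheap to cancel. In the notation of \Cref{lemma_rank}, we now have $\rho_1=0$ and a small $\rho_0$. The proofs are in \Cref{app_formats}.

A \emph{block} is a finite list of units with real parameters. Its \emph{tangent space} is the image of the Jacobian of their sum. Its \emph{cost} is the number of units plus the real rank of their sum. We build the initialization from copies of one block in general position. The following lemma bounds the number of copies. It is a form of the stationarity argument of Blomenhofer and Casarotti~\cite{bc}, which builds on work of \AA dlandsvik~\cite{adlandsvik}. We include a proof for completeness.

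\begin{lemma}
\label{lemma_span}
Let a connected complex algebraic group $H$ act linearly and irreducibly on $\C^N$, and let $S$ be a subspace of dimension $\tau\ge1$. There is an integer $j\le N/\tau+\tau$ such that $h_1S+\cdots+h_jS=\C^N$ for generic $h_1,\ldots,h_j\in H$.
\end{lemma}

\begin{lemma}
\label{lemma_block}
Suppose that some block has cost at most $\omega$ and a tangent space of dimension at least $\tau$, where $\tau$ is a positive integer. Then
\begin{equation*}
    \rmax\le\omega\Big(\frac N\tau+\tau\Big),\quad\text{that is,}\quad \frac{\rmax}{\rexp}\le\frac{\omega\kappa}{\tau}\Big(1+\frac{\tau^2}N\Big).
\end{equation*}
\end{lemma}

We therefore need small blocks with $\tau\approx\omega\kappa$. Their units must have nearly independent tangent spaces and a sum of low rank. Additive codes have both properties, because the indicator of a large subgroup is a short sum of characters.

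\begin{lemma}
\label{lemma_codes}
Let $k=2^l$ with $l\ge1$.

\noindent (a) If $k\le n_{d-2}$, there is a block of cost at most $k^2+k$ whose tangent space has dimension $k^2(\kappa-2k+2)$.

\noindent (b) If $l<d$, there is a block of cost $k+1$ whose tangent space has dimension between $k(1-l/d)\kappa$ and $k\kappa$.
\end{lemma}

The first block is efficient when three dimensions are large, and the second when the order is large. Together they give a statement that is uniform over all formats.

\begin{theorem}
\label{theorem_formats}
For every $\varepsilon>0$ there is a number $P_0$ with the following property. For all $d\ge3$ and all $2\le n_1\le\cdots\le n_d$ with $n_1\cdots n_{d-2}\ge P_0$,
\begin{equation*}
    \rexp\le\rgen\le\rmax\le(1+\varepsilon)\,\rexp .
\end{equation*}
\end{theorem}

The example $2\times n\times n$ shows that both of the largest dimensions must be excluded from the product. When a perfect code exists, it can serve as the entire initialization, and the error becomes logarithmic in $N$.

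\begin{theorem}
\label{theorem_binary}
If $d=2^l-1$ with $l\ge2$, then the maximal rank in $(\F^2)^{\otimes d}$ satisfies
\begin{equation*}
    \frac{2^d}{d+1}\le\rmax\le\frac{2^d}{d+1}+d+1 .
\end{equation*}
\end{theorem}

For $d=15$, this places the maximal rank between $2048$ and $2064$, whereas twice the generic rank is $4096$. Perfect codes were used to compute generic ranks in~\cite{cgg}. The additional observation here is that the sum of the units indexed by the codewords has small rank.

\section{Symmetric Tensors}
\label{sec_symmetric}
Let $W$ now be the space of forms of degree $d\ge3$ in $n\ge2$ variables over $\F$. The Waring rank of $\bY\in W$ is the least $m$ such that
\begin{equation*}
    \bY=\sum_{q=1}^m\lambda_q\ell_q^{\,d},
\end{equation*}
with scalars $\lambda_q\in\F$ and linear forms $\ell_q$. In this section, rank means Waring rank. We have $N=\binom{n+d-1}d$ and $\kappa=n$, and \Cref{eq_lower} still holds. In the network, the $\lambda_q$ are fixed nonzero real numbers and the $\ell_q$ are trained. The entries of a form are its monomial coefficients. \Cref{lemma_rank,lemma_block} hold in this setting with the same proofs. The remaining details are in \Cref{app_symmetric}.

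\begin{theorem}
\label{theorem_waring}
For every $d\ge3$, the maximal Waring rank satisfies
\begin{equation*}
    \rmax=\frac{n^{d-1}}{d!}+O_d(n^{d-2})=\rgen+O_d(n^{d-2}).
\end{equation*}
\end{theorem}

\begin{theorem}
\label{theorem_waring_uniform}
For all $n\ge2$ and $d\ge3$,
\begin{equation}
\label{eq_lines}
    \rmax\le(d+2)\left(\frac{N}{(n-1)d+1}+(n-1)d+1\right).
\end{equation}
Moreover,
\begin{equation*}
    \lim_{n\to\infty}\ \sup_{d\ge3}\frac{\rmax}{\rgen}=1,\qquad\text{and}\qquad
    \limsup_{d\to\infty}\frac{\rmax}{\rgen}\le\frac n{n-1}\quad\text{for each } n\ge4 .
\end{equation*}
\end{theorem}

For cubic forms, \Cref{theorem_waring} gives $n^2/6+O(n)$, in place of the upper bound $n^2/3+O(n)$ from~\cite{bt}. For forms in four variables, \Cref{theorem_waring_uniform} lowers the leading term of the upper bound from $d^3/12$ to $d^3/18$. Over $\C$, the ratio $\rmax/\rgen$ is known to tend to $n/(n-1)$ as $d\to\infty$ for $n=2$, which is classical, and for $n=3$, by De Paris~\cite{deparis}. We do not know whether $n/(n-1)$ is sharp for any $n\ge4$.

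\section{Conclusion and Future Works}
\label{sec_conclusion}
We have shown that the maximal rank of large real or complex tensors, symmetric or not, agrees to leading order with the count of parameters. The proofs rest on a positive definite Gram matrix at an initialization whose output costs little to remove.

Several questions remain. First, we do not determine the maximal rank exactly. In the format $n\times n\times n$, we prove that $\rmax-\rgen=O(n)$, but we have no lower bound on this difference that grows with $n$.

Second, lazy training relies on shrinking the target. This step has no direct counterpart over a fixed finite field, and our results do not cover that case.

Lastly, our estimate of the smallest eigenvalue of the Gram matrix is crude. An initialization of the same width with a small condition number could make \Cref{theorem_cubical} useful in computations.

\begin{thebibliography}{99}

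\bibitem{aop}
H.~Abo, G.~Ottaviani, and C.~Peterson.
\newblock Induction for secant varieties of Segre varieties.
\newblock {\em Transactions of the American Mathematical Society}, 361:767--792, 2009.

\bibitem{adlandsvik}
B.~\AA dlandsvik.
\newblock Varieties with an extremal number of degenerate higher secant varieties.
\newblock {\em Journal f\"ur die reine und angewandte Mathematik}, 392:16--26, 1988.

\bibitem{ah}
J.~Alexander and A.~Hirschowitz.
\newblock Polynomial interpolation in several variables.
\newblock {\em Journal of Algebraic Geometry}, 4:201--222, 1995.

\bibitem{as}
M.~D. Atkinson and N.~M. Stephens.
\newblock On the maximal multiplicative complexity of a family of bilinear forms.
\newblock {\em Linear Algebra and its Applications}, 27:1--8, 1979.

\bibitem{bt}
G.~Blekherman and Z.~Teitler.
\newblock On maximum, typical and generic ranks.
\newblock {\em Mathematische Annalen}, 362:1021--1031, 2015.

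\bibitem{bc}
A.~T. Blomenhofer and A.~Casarotti.
\newblock Nondefectivity of invariant secant varieties.
\newblock {\em arXiv preprint arXiv:2312.12335}, 2023.

\bibitem{bhmt}
J.~Buczy\'nski, K.~Han, M.~Mella, and Z.~Teitler.
\newblock On the locus of points of high rank.
\newblock {\em European Journal of Mathematics}, 4:113--136, 2018.

\bibitem{cgg}
M.~V. Catalisano, A.~V. Geramita, and A.~Gimigliano.
\newblock Ranks of tensors, secant varieties of Segre varieties and fat points.
\newblock {\em Linear Algebra and its Applications}, 355:263--285, 2002.

\bibitem{chizat}
L.~Chizat, E.~Oyallon, and F.~Bach.
\newblock On lazy training in differentiable programming.
\newblock {\em Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem{deparis}
A.~De~Paris.
\newblock The asymptotic leading term for maximum rank of ternary forms of a given degree.
\newblock {\em Linear Algebra and its Applications}, 500:15--29, 2016.

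\bibitem{survey}
A.~De~Paris.
\newblock Seeking for the maximum symmetric rank.
\newblock {\em Mathematics}, 6(11):247, 2018.

\bibitem{du}
S.~S. Du, X.~Zhai, B.~Poczos, and A.~Singh.
\newblock Gradient descent provably optimizes over-parameterized neural networks.
\newblock In {\em International Conference on Learning Representations}, 2019.

\bibitem{gaotan}
Y.~Gao and V.~Y.~F. Tan.
\newblock On the convergence of (stochastic) gradient descent for Kolmogorov--Arnold networks.
\newblock {\em IEEE Transactions on Information Theory}, 2025.

\bibitem{howell}
T.~D. Howell.
\newblock Global properties of tensor rank.
\newblock {\em Linear Algebra and its Applications}, 22:9--23, 1978.

\bibitem{jacot}
A.~Jacot, F.~Gabriel, and C.~Hongler.
\newblock Neural tangent kernel: Convergence and generalization in neural networks.
\newblock {\em Advances in Neural Information Processing Systems}, 31, 2018.

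\bibitem{jaja}
J.~Ja'Ja'.
\newblock Optimal evaluation of pairs of bilinear forms.
\newblock {\em SIAM Journal on Computing}, 8:443--462, 1979.

\bibitem{jelisiejew}
J.~Jelisiejew.
\newblock An upper bound for the Waring rank of a form.
\newblock {\em Archiv der Mathematik}, 102:329--336, 2014.

\bibitem{lickteig}
T.~Lickteig.
\newblock Typical tensorial rank.
\newblock {\em Linear Algebra and its Applications}, 69:95--120, 1985.

\bibitem{kan}
Z.~Liu, Y.~Wang, S.~Vaidya, F.~Ruehle, J.~Halverson, M.~Solja\v{c}i\'c, T.~Y. Hou, and M.~Tegmark.
\newblock KAN: Kolmogorov--Arnold networks.
\newblock {\em arXiv preprint arXiv:2404.19756}, 2024.

\bibitem{oymak}
S.~Oymak and M.~Soltanolkotabi.
\newblock Overparameterized nonlinear learning: Gradient descent takes the shortest path?
\newblock In {\em International Conference on Machine Learning}, 2019.

\bibitem{schwartz}
J.~T. Schwartz.
\newblock Fast probabilistic algorithms for verification of polynomial identities.
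\newblock {\em Journal of the ACM}, 27:701--717, 1980.

\bibitem{strassen}
V.~Strassen.
\newblock Rank and optimal computation of generic tensors.
\newblock {\em Linear Algebra and its Applications}, 52/53:645--685, 1983.

\bibitem{sms}
T.~Sumi, M.~Miyazaki, and T.~Sakata.
\newblock About the maximal rank of 3-tensors over the real and the complex number field.
\newblock {\em Annals of the Institute of Statistical Mathematics}, 62:807--822, 2010.

\bibitem{wang}
X.~Wang, C.~Wu, J.~D. Lee, T.~Ma, and R.~Ge.
\newblock Beyond lazy training for over-parameterized tensor decomposition.
\newblock {\em Advances in Neural Information Processing Systems}, 33, 2020.

\end{thebibliography}

\newpage
\appendix

\section{Proofs for \Cref{sec_cubical}}
\label{app_cubical}

\subsection{Proof for \Cref{lemma_lazy}}
On the ball of radius $R$ around $\bth(0)$, we have $\|\bJ-\bJ(0)\|\le\sqrt{\sigma_{\min}}/4$. Therefore, on this ball,
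\begin{equation}
\label{eq_local}
    \|\bJ\|\le\tfrac54\sqrt{\sigma_{\max}},\qquad \|\bJ^*\bv\|\ge\tfrac34\sqrt{\sigma_{\min}}\,\|\bv\|\quad\text{for all }\bv\in\pi W.
\end{equation}
We prove by induction on $t$ that
\begin{equation}
\label{eq_path}
    \sum_{i<t}\|\bth(i+1)-\bth(i)\|\le\frac{16}{3\sqrt{\sigma_{\min}}}\big(\|\bs(0)\|-\|\bs(t)\|\big).
\end{equation}
This is trivial for $t=0$. If it holds at time $t$, then $\|\bs(t)\|\le\|\bs(0)\|$ and $\|\bth(t)-\bth(0)\|\le4R/9$. Write $\bs=\bs(t)$ and $\gamma=\|\bJ(t)^*\bs\|$. We may assume $\bs\ne0$, since otherwise the iteration is stationary. The next step has length
\begin{equation*}
    \eta\gamma\le\frac{5\|\bs(0)\|}{8\sqrt{\sigma_{\max}}}\le\frac R2,
\end{equation*}
so it stays inside the ball. Taylor's formula gives
\begin{equation*}
    \bs(t+1)=(\bI-\eta\bG(t))\bs+\bm\chi,\qquad \|\bm\chi\|\le\frac\beta2\eta^2\gamma^2\le\frac{\eta\gamma^2}{4\|\bs\|},
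\end{equation*}
where we used $2\beta\eta\|\bs\|\le\beta R\sqrt{\sigma_{\min}}/(12\sigma_{\max})\le1$. Since $\eta\|\bJ(t)\|^2\le1$,
\begin{equation*}
    \|(\bI-\eta\bG(t))\bs\|^2\le\|\bs\|^2-2\eta\gamma^2+\eta^2\|\bJ(t)\|^2\gamma^2\le\|\bs\|^2-\eta\gamma^2 .
\end{equation*}
Hence $\|(\bI-\eta\bG(t))\bs\|\le\|\bs\|-\eta\gamma^2/(2\|\bs\|)$. Using \Cref{eq_local} twice, we obtain
\begin{equation*}
    \|\bs\|-\|\bs(t+1)\|\ge\frac{\eta\gamma^2}{4\|\bs\|}\ge\frac{3\sqrt{\sigma_{\min}}}{16}\,\eta\gamma\ge\frac{9}{64}\,\eta\sigma_{\min}\|\bs\| .
\end{equation*}
The second lower bound extends \Cref{eq_path} to time $t+1$, and the third gives the stated rate. The path has finite length, so $\bth(t)$ converges. The residual vanishes at the limit by continuity. \qed

\subsection{Proof for \Cref{lemma_rank}}
Let $\bY\in W$, and take the labels $\bm y=\pi(\bY_0+\varepsilon\bY)$. Then $\bs(0)=-\varepsilon\pi\bY$. The Jacobian of a polynomial map is Lipschitz on bounded sets, so \Cref{lemma_lazy} applies for small $\varepsilon>0$. It yields $\bth$ with $\pi f(\bth)=\pi(\bY_0+\varepsilon\bY)$. Thus
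\begin{equation*}
    \varepsilon\bY=f(\bth)-\bY_0+\bZ\quad\text{for some }\bZ\in\ker\pi .
\end{equation*}
Rank is subadditive and is unchanged by nonzero scalars, so $\bY$ has rank at most $m+\rho_0+\rho_1$. \qed

\subsection{Proof for \Cref{lemma_fibres}}
Write $(\R^\nu)^{\otimes d}=\R^\nu\otimes W'$, where $W'$ is the product of the factors $2,\ldots,d$. For each $p\in\{2,\ldots,d\}$, the space $W'$ is the direct sum of its $\nu^{d-2}$ coordinate fibres in direction $p$. Let $E_p$ be the sum of any $(1-1/d)\nu^{d-2}$ of them. This number is an integer because $d\ge3$ and $d$ divides $\nu$. The codimension of $E_p$ in $W'$ is $\nu^{d-1}/d=u$.

The condition that $u$ rank-one tensors span a complement of $E_p$ is the nonvanishing of a determinant, which is a polynomial in their factors. This polynomial is nonzero, since the $u$ standard basis tensors outside $E_p$ satisfy the condition. The product of these polynomials over $p$ is then nonzero as well. Hence there are $u$ real rank-one tensors whose span $U$ satisfies $U+E_p=W'$ for every $p$.

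Split the standard basis of the first factor into $d-1$ groups of $d$ vectors, and call their spans $A_2,\ldots,A_d$. Consider the subspace
\begin{equation*}
    \R^\nu\otimes U+\sum_{p=2}^dA_p\otimes E_p .
\end{equation*}
It contains $A_p\otimes(U+E_p)=A_p\otimes W'$ for each $p$, so it is the whole space. The first term is a sum of $u$ fibres in direction $1$. The term $A_p\otimes E_p$ is a sum of $d(1-1/d)\nu^{d-2}=u$ fibres in direction $p$. The dimensions of all these fibres add up to $du\nu=\nu^d$, so their sum is direct. \qed

\subsection{Proof for \Cref{lemma_gram}}
Every nonzero entry of the unit $(w,j)$ has its $d$ colours among the $d-1$ letters of $w$. No such entry is rainbow, so $\pi f(\bth(0))=0$.

A \emph{cell} is the set of entries with a prescribed sequence $\bm c=(c_1,\ldots,c_d)$ of distinct colours. The cells partition the training set, and the tensors supported on a cell form a copy of $(\F^\nu)^{\otimes d}$.

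\emph{Columns of the Jacobian.} The derivative of $\pi f$ with respect to the $p$-th vector of the unit $(w,j)$, in the direction $\be_c\otimes\bv$, is
\begin{equation*}
    \pi\big(\ba_1\otimes\cdots\otimes\ba_{p-1}\otimes(\be_c\otimes\bv)\otimes\ba_{p+1}\otimes\cdots\otimes\ba_d\big),
\end{equation*}
where $\ba_i=\ba_{(w,j),i}(0)$. If $c$ occurs in $w$, only $d-1$ colours are available, and the derivative is zero.

Otherwise, expand the product using \Cref{eq_init} and look for rainbow terms. If $p>1$, the first factor has colour $w_1$. This forces the factors $i=2,\ldots,p-1$, in turn, to have colour $w_i$. If $p<d$, the last factor has colour $w_{d-1}$. This forces the factors $i=d-1,\ldots,p+1$, in turn, to have colour $w_{i-1}$. So exactly one term survives. It lies in the cell $(w_1,\ldots,w_{p-1},c,w_p,\ldots,w_{d-1})$, where it equals
\begin{equation}
\label{eq_column}
    \bb^+_{w,j,1}\otimes\cdots\otimes\bb^+_{w,j,p-1}\otimes\bv\otimes\bb^-_{w,j,p+1}\otimes\cdots\otimes\bb^-_{w,j,d}.
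\end{equation}

\emph{Structure of the Gram matrix.} Each nonzero column of $\bJ(0)$ is thus supported on a single cell. Consequently, $\bG(0)$ is the direct sum of the matrices $\bJ_{\bm c}\bJ_{\bm c}^*$, where $\bJ_{\bm c}$ consists of the columns belonging to the cell $\bm c$. These columns are given by \Cref{eq_column}, with $p\in[d]$, $j\in[u]$, $\bv\in\{\be_1,\ldots,\be_\nu\}$, and $w$ equal to $\bm c$ with its $p$-th letter deleted. There are $du\nu=\nu^d$ of them, so $\bJ_{\bm c}$ is square.

\emph{Nonsingularity.} The $d$ words obtained from $\bm c$ by deleting a letter are distinct, since they omit different colours. Hence different pairs $(p,j)$ involve disjoint sets of vectors in \Cref{eq_column}. By choosing real values for these vectors, we can obtain any $du$ fibres with $u$ in each direction. By \Cref{lemma_fibres}, $\det\bJ_{\bm c}$ is therefore a nonzero polynomial in their coordinates. Its degree is at most $d\nu^d$.

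A nonzero polynomial of degree $D$ vanishes with probability at most $D/K$ when its variables are independent and uniform in $[K]$~\cite{schwartz}. There are at most $k^d$ cells. So all the determinants are nonzero, except with probability at most $k^dd\nu^d/K\le\delta$.

In that event, each $\bJ_{\bm c}$ is an integer matrix with $|\det\bJ_{\bm c}|\ge1$ and entries bounded by $K^{d-1}$. Its $\nu^d$ singular values are at most $B$, and their product is at least one. Each of them is therefore at least $B^{1-\nu^d}$. \qed

\subsection{Proof for \Cref{lemma_heldout}}
Assign each entry that is not rainbow to one pair $p<p'$ of positions with equal colours. This splits the tensor into $\binom d2$ parts. For the part belonging to $(p,p')$, choose a third position $p''$. Fixing all indices except the one in position $p''$ selects a line of entries, which is a tensor of rank at most one. There are $n\nu$ choices of $(i_p,i_{p'})$ with equal colours, and $n^{d-3}$ choices of the other fixed indices. So this part is a sum of $\nu n^{d-2}$ such tensors. \qed

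\subsection{Proof for \Cref{theorem_cubical}}
Let $n=k\nu$ with $k\ge d$. By \Cref{lemma_gram,lemma_heldout}, we can apply \Cref{lemma_rank} with $\bY_0=0$ and $\rho_1=\binom d2\nu n^{d-2}$. This gives $\rmax\le r$. For $d=3$, we have $\nu=6$ and $u=12$, so $r=12k(k-1)+18n=n^2/3+16n$.

The maximal rank is nondecreasing in $n$, because a tensor can be padded with zeros and a decomposition can be restricted. Rounding $n$ up to an admissible value changes it by $O_d(1)$. Hence $\rmax\le n^{d-1}/d+O_d(n^{d-2})$ for all $n$. On the other hand, \Cref{eq_lower} gives
\begin{equation*}
    \rmax\ge\rgen\ge\frac{n^d}{d(n-1)+1}\ge\frac{n^{d-1}}d .
\end{equation*}

It remains to analyze GD. On the unit ball around $\bth(0)$, every vector $\ba_{q,p}$ has norm at most $M=1+\sqrt{2\nu}K$. The second derivative of $f$ in the directions $\bv$ and $\bv'$ therefore has norm at most
\begin{equation*}
    M^{d-2}\sum_q\sum_{p\neq p'}\|\bv_{q,p}\|\,\|\bv'_{q,p'}\|\le dM^{d-2}\|\bv\|\,\|\bv'\|,
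\end{equation*}
so we may take $\beta=dM^{d-2}$. In the event of \Cref{lemma_gram}, each of $\beta$, $\sigma_{\max}$, $1/\sigma_{\min}$ and $1/R$ is at most $(n/\delta)^{O_d(1)}$. Choose $C=C(d)$ so that
\begin{equation*}
    (\delta/n)^C\le\min\Big\{\frac{R\sqrt{\sigma_{\min}}}{12},\ \frac1{2\sigma_{\max}},\ \frac{\sigma_{\min}}8\Big\}.
\end{equation*}
Since $\|\bs(0)\|\le\varepsilon$, \Cref{lemma_lazy} applies. The identity $\bY(t)-\bY=\varepsilon^{-1}\bs(t)$ gives the error bound. The first summand of $\bY(t)$ consists of $m$ units, and the second is decomposed by \Cref{lemma_heldout}. All terms depend continuously on $\bth(t)$, so they converge. \qed

\section{Proofs for \Cref{sec_formats}}
\label{app_formats}

\subsection{Proof for \Cref{lemma_span}}
For $\bh=(h_1,\ldots,h_j)\in H^j$, put
\begin{equation*}
    \Sigma(\bh)=h_1S+\cdots+h_jS,\qquad Q(\bh)=S\cap\Sigma(\bh).
\end{equation*}
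Let $D_j$ be the maximum of $\dim\Sigma(\bh)$ over $H^j$. It is attained for generic $\bh$. Set $D_0=0$ and $\Delta_j=D_j-D_{j-1}\ge0$.

Multiplying all $h_i$ on the left by one element preserves the dimension, so the maximum is also attained with one $h_i$ equal to the identity. Thus a generic $\bh\in H^{j-1}$ satisfies $\dim\Sigma(\bh)=D_{j-1}$ and $\dim(S+\Sigma(\bh))=D_j$, and hence
\begin{equation*}
    \dim Q(\bh)=\tau-\Delta_j .
\end{equation*}
Appending an element to $\bh$ can only enlarge $Q(\bh)$. It follows that $\tau=\Delta_1\ge\Delta_2\ge\cdots$.

We claim that $\Delta_j=\Delta_{j+1}<\tau$ implies $D_{j-1}=N$. In this case $j\ge2$, and comparing dimensions shows that, generically,
\begin{equation*}
    Q(h_1,\ldots,h_{j-1})=Q(h_1,\ldots,h_j)=Q(h_2,\ldots,h_j).
\end{equation*}
Applying this $j-1$ times along a generic sequence of length $2j-2$, we get $Q(\bh)=Q(\bh')$ for a generic pair $(\bh,\bh')\in H^{j-1}\times H^{j-1}$. Fixing a suitable $\bh'$, we find a nonzero subspace $Q_0$ and a dense open set $\mathcal O\subseteq H^{j-1}$ with $Q_0\subseteq\Sigma(\bh)$ for all $\bh\in\mathcal O$.

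Fix $\bh\in\mathcal O$. The set of $x\in H$ with $(x^{-1}h_1,\ldots,x^{-1}h_{j-1})\in\mathcal O$ is open and contains the identity, so it is dense in the connected group $H$. For these $x$, we have $xQ_0\subseteq\Sigma(\bh)$. This is a closed condition, so it holds for every $x\in H$. By irreducibility, the subspaces $xQ_0$ span $\C^N$. This proves the claim.

Consequently, every $j$ with $D_{j-1}<N$ satisfies either $\Delta_j=\tau$ or $\tau>\Delta_j>\Delta_{j+1}\ge0$. The first alternative occurs at most $N/\tau$ times, and the second at most $\tau-1$ times. So $D_j=N$ for some $j\le N/\tau+\tau$. \qed

\subsection{Proof for \Cref{lemma_block}}
Let $H=\prod_p\mathrm{GL}_{n_p}(\C)$ for tensors, and $H=\mathrm{GL}_n(\C)$ for forms. This group is connected and acts irreducibly on the complex space $W$. Choose a real subspace $S$ of dimension $\tau$ in the tangent space of the block, and apply \Cref{lemma_span} to its complexification. Real matrices are Zariski dense in $H$. Hence there are real $h_1,\ldots,h_j$, with $j\le N/\tau+\tau$, such that the subspaces $h_iS$ span $W$ over either field.

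Applying $h_i$ to the units of the block gives a block of the same cost, whose tangent space contains $h_iS$. Initialize the network with all $j$ blocks, and let $\pi$ be the identity. Then $\bJ(0)$ is surjective. The width plus the rank of $\bY_0=f(\bth(0))$ is at most $j\omega$. \Cref{lemma_rank} with $\rho_1=0$ gives $\rmax\le j\omega$. \qed

\subsection{Proof for \Cref{lemma_codes}}
We use two observations about units that are standard basis tensors.

First, the tangent space of a list of such units is spanned by the basis tensors whose index differs, in at most one position, from the index of some unit.

Second, let $\Gamma=(\mathbb Z/2)^l$, and let $\mathcal C$ be a subgroup of $\Gamma^j$. The indicator function of $\mathcal C$ is the average of the $|\Gamma|^j/|\mathcal C|$ characters of $\Gamma^j$ that are trivial on $\mathcal C$. Each character is a product of $\pm1$-valued functions of the $j$ coordinates. Therefore
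\begin{equation}
\label{eq_characters}
    \operatorname{rank}_{\R}\Big(\sum_{\gamma\in\mathcal C}\be_{\gamma_1}\otimes\cdots\otimes\be_{\gamma_j}\Big)\le\frac{|\Gamma|^j}{|\mathcal C|}.
\end{equation}

(a) In each of the last three factors, label $k$ of the basis vectors by the elements of $\Gamma$. Take the $k^2$ units
\begin{equation*}
    \be_1\otimes\cdots\otimes\be_1\otimes\be_\gamma\otimes\be_{\gamma'}\otimes\be_{\gamma+\gamma'},\qquad\gamma,\gamma'\in\Gamma .
\end{equation*}
Their sum has rank at most $k$, by \Cref{eq_characters}. Their indices lie in the box $\{1\}^{d-3}\times\Gamma^3$. The tangent space contains all $k^3$ basis tensors in this box. It also contains basis tensors that leave the box in exactly one position $p$. There are $k^2(n_p-1)$ of these for $p\le d-3$. There are $k^2(n_p-k)$ for each of the last three positions, because any two of $\gamma,\gamma',\gamma+\gamma'$ determine the unit. The dimension is thus
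\begin{equation*}
    k^3+k^2\big(\kappa-1-3(k-1)\big)=k^2(\kappa-2k+2).
\end{equation*}

(b) Take the $k$ basis tensors indexed by $\{1,2\}^l\times\{1\}^{d-l}$. Their sum $(\be_1+\be_2)^{\otimes l}\otimes\be_1^{\otimes(d-l)}$ has rank one. The tangent space has dimension at most $k\kappa$. Counting only the units and their changes in positions $p>l$, we see that its dimension is at least
\begin{equation*}
    k\Big(1+\sum_{p>l}(n_p-1)\Big)\ge k\Big(1-\frac ld\Big)\kappa,
\end{equation*}
since $n_1,\ldots,n_l$ are the smallest dimensions. \qed

\subsection{Proof for \Cref{theorem_formats}}
Fix $\varepsilon\in(0,1)$ and a power of two $k=2^l\ge1/\varepsilon$. Put $P=n_1\cdots n_{d-2}$. It suffices to prove that $\rmax/\rexp\le(1+\varepsilon)^2/(1-\varepsilon)$ once $P$ is large in terms of $\varepsilon$.

Splitting a tensor into lines in the last direction gives $\rmax\le N/n_d$. This settles the case $\kappa\le(1+\varepsilon)n_d$.

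Otherwise, $\varepsilon n_d<\kappa-n_d=\sum_{p<d}(n_p-1)\le dn_{d-1}$, and so $\kappa\le2dn_{d-1}/\varepsilon$. We also have $\kappa\le dn_d$ and $d\le2+\log_2P$. Therefore
\begin{equation*}
    \frac{\kappa^2}N\le\frac{2(2+\log_2P)^2}{\varepsilon P}.
\end{equation*}
Both blocks in \Cref{lemma_codes} have tangent dimension $\tau\le k^2\kappa$. For either block, $\tau^2/N\le\varepsilon$ when $P$ is large.

If $d\ge l/\varepsilon$, we use block (b), for which
\begin{equation*}
    \frac{\omega\kappa}\tau\le\frac{1+1/k}{1-l/d}\le\frac{1+\varepsilon}{1-\varepsilon}.
\end{equation*}
If $d<l/\varepsilon$, then $\kappa\ge n_{d-2}\ge P^{1/(d-2)}\ge P^{\varepsilon/l}\ge2k/\varepsilon$ for large $P$. We use block (a), for which
\begin{equation*}
    \frac{\omega\kappa}\tau\le\frac{1+1/k}{1-2k/\kappa}\le\frac{1+\varepsilon}{1-\varepsilon}.
\end{equation*}
In both cases, \Cref{lemma_block} completes the proof. \qed

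\subsection{Proof for \Cref{theorem_binary}}
The lower bound is \Cref{eq_lower}, with $\kappa=d+1$. For the upper bound, let $\mathcal C\subseteq(\mathbb Z/2)^d$ be the Hamming code, that is, the kernel of the $l\times d$ binary matrix whose columns are all the nonzero vectors. It has $2^d/(d+1)$ elements, and every binary word differs from a codeword in at most one position.

Initialize the network with the basis tensors indexed by $\mathcal C$, and let $\pi$ be the identity. By the first observation in the proof of \Cref{lemma_codes}, $\bJ(0)$ is surjective. By \Cref{eq_characters} with $\Gamma=\mathbb Z/2$, the initial output has rank at most $d+1$. Now apply \Cref{lemma_rank}. \qed

\section{Proofs for \Cref{sec_symmetric}}
\label{app_symmetric}

\subsection{Proof for \Cref{theorem_waring}}
By \Cref{eq_lower}, $\rmax\ge\rgen\ge N/n\ge n^{d-1}/d!$. The maximal Waring rank is nondecreasing in $n$, since extra variables can be set to zero in a decomposition. So for the upper bound we may assume that $n=k\nu$ with $k\ge d$.

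Give the variables $k$ colours, with $\nu$ variables of each. Let $V_c$ be the space of real linear forms in the variables of colour $c$. A monomial of degree $d$ is rainbow if its $d$ factors have distinct colours. Let $\pi$ project onto the rainbow monomials. For a set $I$ of $d$ colours, the real span of the rainbow monomials with these colours is naturally $\bigotimes_{c\in I}V_c$.

For each set $A$ of $d-1$ colours and each $j\in[u]$, take the unit $\ell_{A,j}^{\,d}$, initialized at
\begin{equation*}
    \ell_{A,j}=\sum_{c\in A}b_{A,j,c},\qquad b_{A,j,c}\in V_c .
\end{equation*}
The width is $m=u\binom k{d-1}\le n^{d-1}/d!$. Each unit involves only $d-1$ colours, so $\pi f(\bth(0))=0$. For $c'\notin A$ and $v\in V_{c'}$, the derivative of $\pi f$ with respect to $\ell_{A,j}$ in the direction $v$ is
\begin{equation*}
    \pi\big(d\,\ell_{A,j}^{\,d-1}v\big)=d!\;v\prod_{c\in A}b_{A,j,c}.
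\end{equation*}

Fix $I$, and let $A=I\setminus\{c'\}$, where $c'$ ranges over $I$. The image of $\bJ(0)$ then contains $u$ fibres of $\bigotimes_{c\in I}V_c$ in each of the $d$ directions, and these fibres depend on disjoint sets of parameters. By \Cref{lemma_fibres}, they span $\bigotimes_{c\in I}V_c$ outside the zero set of a nonzero polynomial. There are finitely many sets $I$, so one real choice of the parameters works for all of them. For that choice, $\bG(0)$ is positive definite.

It remains to bound the rank on $\ker\pi$. Since $d\ge3$, every monomial that is not rainbow is a variable times a monomial of degree $d-1$ with two factors of the same colour. There are at most $\nu n^{d-2}$ monomials of the latter kind. Collecting terms, we write any element of $\ker\pi$ as a sum of at most $\nu n^{d-2}$ products of $d$ linear forms. Each product has rank at most $2^{d-1}$, by the polarization identity
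\begin{equation*}
    y_1\cdots y_d=\frac1{2^{d-1}d!}\sum_{\xi_2,\ldots,\xi_d\in\{\pm1\}}\xi_2\cdots\xi_d\,(y_1+\xi_2y_2+\cdots+\xi_dy_d)^d .
\end{equation*}
\Cref{lemma_rank} now gives $\rmax\le n^{d-1}/d!+2^{d-1}\nu n^{d-2}$. \qed

\subsection{Proof for \Cref{theorem_waring_uniform}}
The $(d+1)$-st finite difference of a polynomial of degree $d$ is zero, so
\begin{equation*}
    \sum_{i=0}^{d+1}(-1)^i\binom{d+1}i(x_1+ix_2)^d=0 .
\end{equation*}
Take the terms with $0\le i\le d$ as a block. Their sum has rank one, so the cost is $\omega=d+2$. By the nonsingularity of Vandermonde matrices, the powers $(x_1+ix_2)^{d-1}$ span all forms of degree $d-1$ in $x_1,x_2$. The tangent space is therefore spanned by the monomials of degree $d$ that have degree at least $d-1$ in $x_1,x_2$. Its dimension is
\begin{equation*}
    \tau=(d+1)+(n-2)d=(n-1)d+1 .
\end{equation*}
\Cref{lemma_block} gives \Cref{eq_lines}. Since $(n-1)d\le\tau\le nd$, it also gives
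\begin{equation}
\label{eq_ratio}
    \frac{\rmax}{\rgen}\le\frac{\rmax}{\rexp}\le\Big(1+\frac2d\Big)\frac n{n-1}\Big(1+\frac{n^2d^2}N\Big).
\end{equation}
For fixed $n\ge4$, we have $N\ge d^{n-1}/(n-1)!$. The right-hand side of \Cref{eq_ratio} thus tends to $n/(n-1)$ as $d\to\infty$.

For the uniform statement, let $n\ge5$. Replacing $d$ by $d+1$ multiplies $N/d^2$ by $(n+d)d^2/(d+1)^3$, which is at least one for $d\ge3$. Comparing with $d=3$, we get $N/d^2\ge n^3/54$, and hence $n^2d^2/N\le54/n$. Fix $\varepsilon>0$. For all $d\ge\max\{3,2/\varepsilon\}$, \Cref{eq_ratio} gives
\begin{equation*}
    \frac{\rmax}{\rgen}\le(1+\varepsilon)\frac n{n-1}\Big(1+\frac{54}n\Big).
\end{equation*}
For each of the finitely many remaining degrees, $\rmax/\rgen\to1$ as $n\to\infty$, by \Cref{theorem_waring}. Therefore $\limsup_{n\to\infty}\sup_{d\ge3}\rmax/\rgen\le1+\varepsilon$. Since $\varepsilon$ is arbitrary and $\rmax\ge\rgen$, the limit equals one. \qed

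\end{document}
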